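# The number of linear statistics needed for adaptation on anisotropic Hölder spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal on $[0,1]^d$ is observed in Gaussian white noise of level $\varepsilon$ and is estimated at an interior point. Its anisotropic Hölder smoothness is unknown, apart from an upper bound. Klutchnikoff's optimal procedure computes about $\ell^d$ kernel estimators, where $\ell=\ln(1/\varepsilon)$. We ask how many linear statistics of the observation are needed when each may be chosen in the light of the previous ones.

For fixed $d$, the answer is of order $\ell^{d-1}$ if $d\ge2$ and $\ln\ell$ if $d=1$. More generally, let $\ell\le\lambda\le\varepsilon^{-1/2}$. To attain adaptively the minimax rates of the noise level $\varepsilon\sqrt\lambda$, it is necessary and sufficient to compute of order $\ell^d/\lambda+\ln(\ell/\ln\lambda)$ statistics. If they are chosen in advance and $\lambda\le\ell^d$, the exact order is $\ell^{d+1}/\lambda$.

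## 1 Introduction

### 1.1 Model

The observation is
$$X(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in[0,1]^d,$$
where $W$ is a standard Gaussian white noise. We estimate $f(t)$ at a fixed $t\in(0,1)^d$. A *linear statistic* is a variable $X(w)=\int w\,dX$ with $w\in\mathbf L^2([0,1]^d)$. Throughout, $d$ is fixed, $\varepsilon\to0$ and $\ell=\ln(1/\varepsilon)$.

The signal lies in an anisotropic Hölder space $H(\beta,L)$, defined in Section 2. Both $L>0$ and $\beta\in\mathcal B=\prod_{i=1}^d(0,b_i]$ are unknown, while $b$ is given.

### 1.2 Quality of estimation. Price of adaptation

For $q>0$, the maximal risk of an estimator $\tilde f$ of $f(t)$ is
$$\mathcal R(\tilde f,\beta,L)=\sup_{f\in H(\beta,L)}\big(\mathbf E_f|\tilde f-f(t)|^q\big)^{1/q}.$$
The minimax rate is $\varepsilon^{r(\beta)}$, where
$$r(\beta)=\frac{2\bar\beta}{2\bar\beta+1},\qquad \frac1{\bar\beta}=\sum_{i=1}^d\frac1{\beta_i}.$$
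When $\beta$ is known, a single linear statistic attains it.

When $\beta$ is unknown, a logarithmic loss is unavoidable (Lepski [12], Brown and Low [3]). In the anisotropic case, Klutchnikoff [9] introduced a criterion of optimality and identified the optimal family of normalizations $\Phi$. For fixed $(\beta,L)$, its order is
$$\varphi^\Phi(\beta)=(\varepsilon\sqrt\ell)^{r(\beta)}\quad(\beta\ne b),\qquad \varphi^\Phi(b)=\varepsilon^{r(b)}.$$

### 1.3 Counting the statistics

The procedure of [9] is designed so that the ideal kernel estimator of every $(\beta,L)$ is among those it inspects (see Section 6.1 there). This requires about $\ell^d$ estimators. The selection rules of [8, 6] likewise run through a whole family of bandwidths, and the construction of [4] uses linear estimators attached to pairs of classes. This suggests the following question.

*How many linear statistics must an adaptive procedure compute?*

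The closest statistical work concerns greedy bandwidth selection. The Rodeo of Lafferty and Wasserman [11] follows a single path of logarithmic length in the grid of bandwidths. Nguyen, Lacour and Rivoirard [14] obtain the adaptive rate in this way, up to a further logarithmic factor. They assume that the relevant variables share one smoothness index, and they impose a monotonicity condition on the derivatives of the bias. Adaptation has also been studied when the limited resource is the number of bits exchanged between machines [16]. We know of no earlier lower bound on the number of linear statistics needed for adaptation.

Sequential linear measurements are well studied in sparse recovery [7, 2, 15] and in information-based complexity [10]. In particular, locating one dominant coordinate among $n$ takes about $\ln\ln n$ measurements [7, 15]. Our problem differs in two ways. The relevant coefficient is the finest significant one, and it may be hidden by coarser ones with far larger signal-to-noise ratio. Also, under a power loss, retaining a spurious fine coefficient must have polynomially small probability.

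### 1.4 Our results

We say that an estimator *pays the price $\lambda$* if its risk is $O\big((\varepsilon\sqrt\lambda)^{r(\beta)}\big)$ for each $(\beta,L)$. The optimal price is $\lambda=\ell$. For $\ell\le\lambda\le\varepsilon^{-1/2}$, we obtain the following numbers of statistics.

| Statistics allowed | Price $\lambda$ | Optimal price |
|---|---|---|
| arbitrary, chosen sequentially | $\asymp \ell^d/\lambda+\ln(\ell/\ln\lambda)$ | $\asymp\ell^{d-1}+\ln\ell$ |
| arbitrary, chosen in advance, $\lambda\le\ell^d$ | $\asymp\ell^{d+1}/\lambda$ | $\asymp\ell^d$ |
| polynomial kernels of bounded degree on boxes centred at $t$, chosen sequentially | $\gtrsim(\ell/\ln\lambda)^d$ | $\gtrsim(\ell/\ln\ell)^d$ |

The first line is the main result (Theorems 1 and 2). The other two (Theorem 3) show that the gain over [9] needs both a sequential choice and statistics more general than such kernel estimators. All the lower bounds hold as soon as adaptation is required on some open set of smoothness vectors, however small.

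## 2 Basic definitions

### 2.1 Anisotropic Hölder spaces

**Definition 1.** Let $j_i$ be the largest integer strictly below $\beta_i$. A function $f:\mathbf R^d\to\mathbf R$ vanishing outside $[0,1]^d$ is in $H(\beta,L)$ if, for every $i$, $x\in\mathbf R^d$ and $y\in\mathbf R$,
$$\sum_{j=0}^{j_i}\|\partial_i^jf\|_\infty\le L,\qquad |\partial_i^{j_i}f(x+y\mathbf e_i)-\partial_i^{j_i}f(x)|\le L|y|^{\beta_i-j_i}.$$

### 2.2 Queries

**Definition 2.** Let $U$ be a random seed independent of $X$. An *$m$-query estimator* is a measurable function of $(U,X(w_1),\dots,X(w_m))$, where each query $w_j\in\mathbf L^2$ is a measurable function of $(U,X(w_1),\dots,X(w_{j-1}))$. It is *non-sequential* if the queries depend on $U$ only.

All queries concern the same observation, so repeating one gives nothing new. By the Gram–Schmidt process, unrestricted queries may be assumed orthonormal. The conditional law of $X(w_j)$ given the past is then $\mathcal N(\langle f,w_j\rangle,\varepsilon^2)$.

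A *kernel query of degree $j_0$* is a query that equals a polynomial of degree at most $j_0$ on some box $\prod_i[t_i-h_i,t_i+h_i]$ and vanishes elsewhere. Examples are the rectangular and product Epanechnikov kernels, and the local polynomial estimators built on them.

## 3 Our goal

For $\ell\le\lambda\le\varepsilon^{-1/2}$, put
$$\varphi_\lambda(\beta)=(\varepsilon\sqrt\lambda)^{r(\beta)},\qquad M(\lambda)=\frac{\ell^d}{\lambda}+\ln\frac{\ell}{\ln\lambda}.$$
Note that $\ell/\ln\lambda\ge2$. We shall construct an estimator that attains the rates $\varphi_\lambda$ with $O(M(\lambda))$ queries, and show that this order cannot be reduced.

## 4 Adaptive procedure

In this section and in Section 6, $q$ is a positive integer. This loses nothing, since $\mathcal R$ increases with $q$. We write $b^*=\max_ib_i$.

### 4.1 Kernels

Let $\delta=\min_i(1-t_i)$. Let $K$ vanish outside $[0,\delta]$ and coincide there with the polynomial of degree at most $b^*$ such that $\int Kp=p(0)$ for all polynomials $p$ of degree at most $b^*$.

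Put $K_j(x)=2^jK(2^jx)$. For $l\le j$, the reproducing property gives $\langle K_j,K_l\rangle=K_l(0)=2^l\|K\|^2$. Hence the functions
$$\psi_0=K_0,\qquad\psi_j=K_j-K_{j-1}\quad(j\ge1)$$
are orthogonal, and $\|\psi_j\|^2\le2^j\|K\|^2$.

### 4.2 Collection of coefficients

For $k\in\mathbf N^d$, call $|k|=\sum_ik_i$ the *level* of $k$, and let $\psi_k(x)=\prod_i\psi_{k_i}(x_i-t_i)$. Then
$$y_k=X(\psi_k)=\theta_k+\sigma_{|k|}\xi_k,\qquad\theta_k=\langle f,\psi_k\rangle,\qquad\sigma_n=\|K\|^d\varepsilon2^{n/2}.$$
The $\xi_k$ are independent centred Gaussian variables of variance at most $1$. We set $x_k=\theta_k/\sigma_{|k|}$ and $z_k=y_k/\sigma_{|k|}=x_k+\xi_k$. Finally, let
$$N=\lceil2\log_2(1/\varepsilon)\rceil,\qquad\mathcal Z=\{k:|k|\le N\},\qquad\Pi=(N+1)^{d-1}.$$
Each level of $\mathcal Z$ has at most $\Pi$ elements.

To *test* a set $B\subset\mathcal Z$ at threshold $\tau$, we make $2q$ queries of the form $\sum_{k\in B}\chi_kz_k$, each with fresh independent standard Gaussian weights $\chi_k$. The test is *positive* if some answer exceeds $\tau$ in absolute value, and *negative* otherwise.

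### 4.3 Procedure

Let $\gamma=d(b^*+2)+5$ and
$$(\tau^*,\Delta)=\begin{cases}\big(\sqrt\lambda/\ell,\ \lceil\tfrac12\log_2\lambda\rceil\big)&\text{if }\lambda\ge\ell^{2d+6},\\ (\ell^\gamma,\ 1)&\text{otherwise.}\end{cases}$$

**Step 1: bisection.** Let $I$ be the least integer with $2^I\Delta\ge N$. Start from $n_-=0$ and $n_+=2^I\Delta$, and repeat the following $I$ times. With $n=(n_-+n_+)/2$, test $\{k\in\mathcal Z:|k|>n\}$ at threshold $\tau^*$. Set $n_-=n$ if the test is positive, and $n_+=n$ if it is negative.

At the end, let $\hat n=\min(n_+,N)$ and query
$$\hat f_0=\sum_{|k|\le\hat n}y_k.$$
If $\lambda\ge\ell^{2d+6}$, the estimator is $\hat f_\lambda=\hat f_0$. Otherwise we continue.

**Step 2: search with a fixed budget.** We first define *cells* and a height $\bar h$.

- If $\lambda<\Pi$, cut each level of $\mathcal Z$ into at most $3\Pi/\lambda$ cells of at most $\lambda$ elements, and put $\bar h=0$.
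- If $\lambda\ge\Pi$, each level is a cell, those above $N$ being empty. Let $\bar h$ be the largest integer with $2^{\bar h}\le\min(\lambda/\Pi,\ell)$.

The *blocks* of height $0$ are the cells. For $1\le h\le\bar h$, a block of height $h$ consists of the levels in an interval $[j2^h,(j+1)2^h)$. The *roots* are the blocks of height $\bar h$ whose lowest level is at most $N$. Their number $\rho$ is $O(1+\ell^d/\lambda)$. Put
$$\omega_h=2^{-\min(h,\bar h-h)/2},\qquad C_1=\sqrt{18\ln(32q)},\qquad T=2(\rho+6\bar h)+\lceil64q(\gamma+d)\ln\ell\rceil.$$

Place the roots on a stack, with higher levels nearer the top. Repeat the following $T$ times, or until the stack is empty. Remove the top block and test it at threshold $C_1\omega_h\sqrt\lambda$, where $h$ is its height.

- If the test is negative, discard the block.
- If it is positive and $h\ge1$, put back its two halves, the higher one on top.
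- If it is positive and $h=0$, put back two copies of the cell.

Let $J$ be the highest level of the final top block, with $J=-1$ if the stack is empty.

**Step 3: thresholding of group sums.** For $n\le N$ and $j\ge0$, fix a partition $\mathcal G(n,j)$ of level $n$ into as few groups as possible, each of at most $2^{j/2}\lambda/\ell$ elements. Then
$$\#\mathcal G(n,j)\le1+2\cdot2^{-j/2}\,\Pi\ell/\lambda.\tag{1}$$
For $G\in\mathcal G(n,j)$, put $Y_G=\sum_{k\in G}y_k$ and $t_G=\sigma_n\sqrt{8q\ell\,\#G}$. With $S=\lceil2(\gamma+d)\log_2\ell\rceil$, the estimator is
$$\hat f_\lambda=\hat f_0+\sum_{\max(\hat n,J-S)<n\le\min(J,N)}\ \sum_{G\in\mathcal G(n,J-n)}Y_G\mathbf 1_{\{|Y_G|>2t_G\}}.$$

### 4.4 Comments

Step 1 is very reliable but loses a power of $\ell$. Step 2 locates the finest significant level more precisely, but it overshoots with a probability that is only a negative power of $\ell$. Step 3 makes an overshoot cost at most a power of $\ell$. Its groups grow geometrically below level $J$, so the significant coefficients never have to be located individually.

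Three ingredients are classical: thresholding in a tensor product basis [13], estimating a Euclidean norm by random projections [1], and searching a tree whose leaves are prolonged so as to absorb wrong answers [5].

### 4.5 Upper bound

**Theorem 1.** *Let $\ell\le\lambda\le\varepsilon^{-1/2}$. For small $\varepsilon$, the estimator $\hat f_\lambda$ always makes at most $C_*M(\lambda)$ queries, where $C_*$ depends only on $(d,b,q)$. For every $a>0$ and $L>0$, there are $C$ and $\varepsilon_0>0$, independent of $\lambda$, such that*
$$\mathcal R(\hat f_\lambda,\beta,L)\le C\varphi_\lambda(\beta)$$
*for all $\varepsilon<\varepsilon_0$ and all $\beta\in\mathcal B$ with $\min_i\beta_i\ge a$. The estimator does not depend on $a$ or $L$.*

**Remark 1.** The random seed can be replaced by one more query. Take $y_k$ with $|k|=N+1$, rescaled to have unit variance. Its fractional part is independent of $(z_k)_{k\in\mathcal Z}$ and has density at most $2$ under every $f$. Using it in place of a uniform seed at most doubles $\mathcal R^q$.

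## 5 Optimality of $M(\lambda)$

### 5.1 Results

Let $\mathcal O\subset(0,\infty)^d$ be a nonempty open set, let $L,q>0$, and let $\lambda=\lambda_\varepsilon\in[\ell,\varepsilon^{-1/2}]$. We consider $m_\varepsilon$-query estimators $\tilde f_\varepsilon$ such that
$$\limsup_{\varepsilon\to0}\frac{\mathcal R(\tilde f_\varepsilon,\beta,L)}{\varphi_\lambda(\beta)}<\infty\qquad\text{for every }\beta\in\mathcal O.\tag{A}$$

**Theorem 2.** *Under* (A), $\liminf_{\varepsilon\to0}m_\varepsilon/M(\lambda)>0$. *If* (A) *holds uniformly in $\beta\in\mathcal O$, then for small $\varepsilon$*
$$m_\varepsilon\ge\tfrac1{16}\log_2(\ell/\ln\lambda)-C,$$
*where $C$ depends only on $\mathcal O$.*

**Theorem 3.** *Assume* (A).

1. *If the estimators are non-sequential, then $\liminf m_\varepsilon\lambda/\ell^{d+1}>0$. Conversely, for $\lambda\le\ell^d$, a non-sequential estimator with $O(\ell^{d+1}/\lambda)$ queries satisfies the risk bound of Theorem 1.*
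2. *If all queries are kernel queries of a fixed degree $j_0$, then $\liminf m_\varepsilon(\ln\lambda/\ell)^d>0$.*

**Corollary 1.** *Consider the estimators whose risk is $O(\varphi^\Phi(\beta))$ for each $\beta\in\mathcal B$ and each $L>0$. The smallest possible order of their number of queries is $\ell^{d-1}$ if $d\ge2$, and $\ln\ell$ if $d=1$.*

### 5.2 Comments

- At the price $\lambda=\ell^d$, about $\ln\ln(1/\varepsilon)$ statistics suffice in every dimension. No price that is a power of $\ell$ allows a smaller order.
- For small fixed $\alpha>0$, the price $\varepsilon^{-\alpha}$ can be paid with $O(\ln(1/\alpha))$ queries, a number independent of $\varepsilon$. This order is necessary for a risk bound that is uniform on an open set.
- A search that makes $O(\ell)$ kernel queries of fixed degree must have $\ln\lambda\gtrsim\ell^{1-1/d}$. For $d\ge2$, it therefore loses more than any power of $\ell$.

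We count statistics, not arithmetic operations, and one query may pool many coefficients. The constants in Corollary 1 depend on $(\beta,L)$: we do not claim the uniformity up to the boundary of $\mathcal B$ that is stated in [9]. Theorem 3(2) is a lower bound only.

## 6 Proof of Theorem 1

### 6.1 Introduction

Fix $f\in H(\beta,L)$ with $\min_i\beta_i\ge a$, and write $\varphi=\varphi_\lambda(\beta)$. Constants $C$, and the meaning of "small $\varepsilon$", depend only on $(d,t,a,b,L,q)$. For a random variable, $\|\cdot\|_p$ is the norm of $\mathbf L^p(\mathbf P_f)$.

Define the critical level $\nu\in\mathbf R$ by
$$\varepsilon\sqrt\lambda\,2^{\nu/2}=2^{-\bar\beta\nu}=\varphi.$$
Then $\ell/C\le\nu\le N$, $\varphi\ge\varepsilon$, and
$$\sqrt\lambda\,\sigma_n=\|K\|^d\varphi\,2^{(n-\nu)/2}.\tag{2}$$
We shall show that the procedure rarely retains noise above level $\nu$, and that it misses a coefficient with a probability that decays polynomially in the size of that coefficient.

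### 6.2 Lemmas

The following lemmas are proved in the Appendix. We write $z=(z_k)_{k\in\mathcal Z}$, and $\|z_B\|$ for the Euclidean norm of its restriction to $B$.

**Lemma 1.** *We have $f(t)=\sum_k\theta_k$. Moreover:*

*(a) For every real $n$,*
$$\sum_{|k|\ge n}|\theta_k|\le C\varphi2^{-\bar\beta(n-\nu)},\qquad\sum_{|k|\ge n}|x_k|\le C\sqrt\lambda\,2^{-(\bar\beta+1/2)(n-\nu)}.$$

*(b) Let $\Lambda\ge1$, and let $t_n\ge0$ satisfy $t_n\le\Lambda\varphi2^{(n-\nu)/4}$ for $n\le\nu$. Then $\sum_k\min(|\theta_k|,t_{|k|})\le C\Lambda\varphi$. By* (2), *the same conclusion holds for $t_n=\Lambda\sqrt\lambda\,\sigma_n$.*

**Lemma 2.** *(a) Given $z$ and the past, a test of $B$ at threshold $\tau$ is positive with probability at most $4q\exp(-\tau^2/(2\|z_B\|^2))$. It is negative with probability at most $(\tau/|z_k|)^{2q}$, for each $k\in B$.*

*(b) If $\tau\ge1$ and an event $\mathcal A$ satisfies $\mathbf P(\mathcal A\mid z)\le(\tau/|z_k|)^{2q}$, then*
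$$\|\theta_k\mathbf 1_{\mathcal A}\|_{2q}\le C\min(|\theta_k|,\tau\sigma_{|k|}).$$

**Lemma 3.** *We have $\big\|\sum_{|k|\le\hat n}(y_k-\theta_k)\big\|_q\le C\varphi$. For $k\in\mathcal Z$,*
$$\mathbf P(|k|>\hat n\mid z)\le(\ell\tau^*/|z_k|)^{2q}.$$

**Lemma 4.** *Let $\lambda<\ell^{2d+6}$. There is an integer $\nu'\in[\nu,\nu+C]$ such that $\mathbf P(J\ge\nu')\le2\ell^{-2q(\gamma+d)}$. For $k\in\mathcal Z$,*
$$\mathbf P(|k|>J\mid z)\le(C\sqrt\lambda/|z_k|)^{2q}.$$

### 6.3 Proof

Since $N\ge\nu$, Lemma 1(a) gives $\sum_{|k|>N}|\theta_k|\le C\varphi$. The noise in $\hat f_0$ is controlled by Lemma 3. It remains to treat the indices $k\in\mathcal Z$ with $|k|>\hat n$. Put
$$\Xi=\sum_{k\in\mathcal Z}|\theta_k|\mathbf 1_{\{|k|>\hat n\}}.$$
Lemmas 3 and 2(b) give
$$\|\theta_k\mathbf 1_{\{|k|>\hat n\}}\|_{2q}\le C\min(|\theta_k|,\ell\tau^*\sigma_{|k|}).\tag{3}$$

**A) The case $\lambda\ge\ell^{2d+6}$.** Here $\ell\tau^*=\sqrt\lambda$. Minkowski's inequality, (3) and Lemma 1(b) give $\|\Xi\|_{2q}\le C\varphi$, which proves the risk bound. The number of queries is $2qI+1=O(\ln(\ell/\ln\lambda))$.

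**B) The case $\lambda<\ell^{2d+6}$.** By (1), the number of queries is at most
$$2q(I+T)+1+S+O(\Pi\ell/\lambda)=O(\ell^d/\lambda+\ln\ell)=O(M(\lambda)),$$
with constants depending only on $(d,b,q)$. Three errors remain.

*Levels above $J$.* By Lemmas 4, 2(b) and 1(b),
$$\Big\|\sum_{k\in\mathcal Z}|\theta_k|\mathbf 1_{\{|k|>J\}}\Big\|_q\le C\sum_k\min(|\theta_k|,\sqrt\lambda\,\sigma_{|k|})\le C\varphi.$$

*Levels in $(\hat n,J-S]$.* On $\{J<\nu'\}$, these levels are at most $\nu'-S$. By (3) and (2), their contribution has norm at most
$$C\ell^{\gamma+1}\Pi\,\sigma_{\nu'-S}\le C\ell^{\gamma+d}2^{-S/2}\varphi\le C\varphi.$$
On $\{J\ge\nu'\}$, we bound their contribution by $\Xi$. By (3) and Lemma 1(b), $\|\Xi\|_{2q}\le C\ell^{\gamma+1}\varphi$. The Cauchy–Schwarz inequality and Lemma 4 then give
$$\|\Xi\mathbf 1_{\{J\ge\nu'\}}\|_q\le\|\Xi\|_{2q}\,\mathbf P(J\ge\nu')^{1/(2q)}\le C\varphi.$$

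*Thresholded levels.* Let $\Theta_G=\sum_{k\in G}\theta_k$. Let $\mathcal E$ be the sum of $|Y_G\mathbf 1_{\{|Y_G|>2t_G\}}-\Theta_G|$ over the groups used in Step 3. Let $\Omega$ be the event that $|Y_G-\Theta_G|\le t_G$ for every $G\in\mathcal G(n,j)$ with $n\le N$ and $j<S$. There are $O(\ell^{d+1})$ such groups, so $\mathbf P(\Omega^c)\le C\ell^{d+1}\varepsilon^{4q}$.

Each term of $\mathcal E$ is at most $|Y_G-\Theta_G|+2t_G$, and $\sigma_N\le C$. Thus $\|\mathcal E\|_{2q}\le\ell^C$, and $\|\mathcal E\mathbf 1_{\Omega^c}\|_q\le\ell^C\varepsilon^2\le\varphi$.

On $\Omega$, a retained group has $|\Theta_G|>t_G$ and a discarded group has $|\Theta_G|\le3t_G$. The term of $G$ is therefore at most
$$3\min(|\Theta_G|,t_G)\le3\sum_{k\in G}\min(|\theta_k|,t_G).\tag{4}$$
If $J<\nu'$, then by (2) a group used at level $n$ satisfies
$$t_G\le C\sqrt\lambda\,\sigma_n2^{(J-n)/4}\le C\varphi2^{(n-\nu)/4}.$$
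Lemma 1(b) gives $\mathcal E\le C\varphi$ on $\Omega\cap\{J<\nu'\}$.

Whatever $J$ is, $t_G\le C\sqrt\Pi\sqrt\lambda\,\sigma_n$, so $\mathcal E\le C\sqrt\Pi\,\varphi$ on $\Omega$. Since $\sqrt\Pi\,\mathbf P(J\ge\nu')^{1/q}\le C$, we obtain $\|\mathcal E\|_q\le C\varphi$. $\square$

## 7 Proof of Theorem 2

### 7.1 Test functions

We write $m=m_\varepsilon$ and $\tilde f=\tilde f_\varepsilon$. By (A), $\mathcal O$ is the union over integers $A_0\ge1$ of the sets
$$\{\beta\in\mathcal O:\ \mathcal R(\tilde f_\varepsilon,\beta,L)\le A_0\varphi_\lambda(\beta)\text{ for all }\varepsilon<1/A_0\}.$$
By Baire's theorem, one of them is dense in an open ball $\mathcal O'$ whose closure lies in $\mathcal O$. Let $\mathcal B'$ be its intersection with $\mathcal O'$. If (A) is uniform, $\mathcal O'$ can be any such ball fixed in advance.

With $A=4^{1/q}A_0$, Markov's inequality gives
$$\mathbf P_f\big(|\tilde f-f(t)|>A\varphi_\lambda(\beta)\big)\le\tfrac14,\qquad\beta\in\mathcal B',\ f\in H(\beta,L).\tag{5}$$

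Let $g$ be a smooth function supported in $[-1,1]$, equal to $1$ on $[-\frac12,\frac12]$, with $\int g=0$. Put
$$g_k(x)=\prod_ig(2^{k_i}(x_i-t_i)),\qquad c_g=\|g\|^d.$$
For $l<j$, the function $g(2^l\cdot)$ equals $1$ on the support of $g(2^j\cdot)$. So the $g_k$ are orthogonal. Also $g_k(t)=1$ and $\|g_k\|=c_g2^{-|k|/2}$.

**Lemma 5.** *There are $c_1,c_2>0$, with $c_2$ depending only on $\mathcal O'$, such that the following holds for small $\varepsilon$ and every $\eta\in[\varepsilon,\varepsilon^{1/3}]$. Put $\alpha_k=\eta2^{|k|/2}$. There is a cube $\mathcal K\subset\mathbf N^d$ with at least $c_2\ell$ points per side, and for each $k\in\mathcal K$ a vector $\beta(k)\in\mathcal B'$, such that:*

- *$\alpha_k\ge c_1\eta^{r(\beta(k))}$;*
- *$\sum_{l\in\mathcal K,\,l\le k}a_lg_l\in H(\beta(k),L)$ whenever $\sum_l|a_l|\le\alpha_k$, where $l\le k$ is meant coordinatewise.*

### 7.2 The term $\ell^d/\lambda$

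This part uses the averaging of Kullback–Leibler divergences found in [2].

Apply Lemma 5 with $\eta=\Lambda\varepsilon\sqrt\lambda$. Since $\inf_{\mathcal O'}r>0$, a large constant $\Lambda$ ensures that $\alpha_k\ge3A\varphi_\lambda(\beta(k))$ for all $k\in\mathcal K$. Let $f_k=\alpha_kg_k$. Write $P_k$ and $P_0$ for the laws of the seed and the answers under $f_k$ and under $0$.

Both $0$ and $f_k$ belong to $H(\beta(k),L)$. By (5), the event $\mathcal A_k=\{|\tilde f|>A\varphi_\lambda(\beta(k))\}$ satisfies
$$P_0(\mathcal A_k)\le\tfrac14,\qquad P_k(\mathcal A_k)\ge\tfrac34.\tag{6}$$
Pinsker's inequality gives $\mathrm{KL}(P_0,P_k)\ge\frac12$.

Take the queries orthonormal. The $f_k$ are orthogonal and have norm $c_g\eta$, so the chain rule and Bessel's inequality give
$$\sum_{k\in\mathcal K}\mathrm{KL}(P_0,P_k)=\frac1{2\varepsilon^2}\mathbf E_0\sum_{j=1}^m\sum_{k\in\mathcal K}\langle f_k,w_j\rangle^2\le\frac{m\,c_g^2\Lambda^2\lambda}2.\tag{7}$$
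Since $\#\mathcal K\ge(c_2\ell)^d$, we get $m\ge c\,\ell^d/\lambda$ for some $c>0$. In particular, $m\ge1$.

### 7.3 A search problem on which bisection is optimal

Order the words $u\in\{0,1\}^D$ lexicographically, and let $(e_u)$ be orthonormal in $\mathbf L^2$. Write $w_u=\langle w,e_u\rangle$, and let $w^\perp$ be the component of $w$ orthogonal to all the $e_u$. Let $\kappa\in(0,1)$, and let $\Gamma_0\ge\dots\ge\Gamma_D\ge1$ satisfy
$$\Gamma_i\ge\kappa^{-2}\Gamma_{i+1}^2.\tag{8}$$
For words $s$ and $u$, define
$$V_s(u)=\begin{cases}1&\text{if }u>s,\\ \Gamma_i&\text{if }u\le s\text{ and their longest common prefix has length }i.\end{cases}$$

**Proposition 1.** *Let $D\ge3$ and $\kappa\le1/(4m)$. Let $s$ be uniform on $\{0,1\}^D$. Given $s$, let $Z$ be a centred Gaussian linear process on $\mathbf L^2$ with variance*
$$\Sigma_s(w)=\|w^\perp\|^2+\sum_uV_s(u)^2w_u^2.$$
*Then any guess $\hat s$ based on $m$ sequential queries of $Z$ satisfies*
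$$\mathbf P(\hat s=s)\le\frac18+\frac{2m}{D-2}+C\kappa m^{3/2},$$
*where $C$ is an absolute constant.*

*Proof.* After each query we disclose a few letters of $s$, two at most on average, so that the answer says almost nothing about the remaining letters.

**a) Masking.** For a prefix $v$ of length $|v|$, let $I_v$ be the set of words beginning with $v$, and let $\|w\|_v^2=\sum_{u\in I_v}w_u^2$. For $s\in I_v$, write
$$\Sigma_s=Q_v+R_{v,s},\qquad R_{v,s}(w)=\sum_{u\in I_v}V_s(u)^2w_u^2\le\Gamma_{|v|}^2\|w\|_v^2.$$
The form $Q_v$ depends on $v$ only, and $R_{v,s}$ decreases as the prefix $v$ of $s$ grows. We use the same letters for the associated bilinear forms. Say that $v$ *masks* $w$ if
$$\Gamma_{|v|}\|w\|_v\le\kappa\,Q_v(w)^{1/2}.$$

For every $w$ and every $v$ of length $i<D$, at least one of $v0$ and $v1$ masks $w$. Indeed, $Q_{v0}(w)\ge\|w\|_{v1}^2$ and $Q_{v1}(w)\ge\Gamma_i^2\|w\|_{v0}^2$. If neither masks $w$, then
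$$\Gamma_{i+1}\|w\|_{v0}>\kappa\|w\|_{v1},\qquad\Gamma_{i+1}\|w\|_{v1}>\kappa\Gamma_i\|w\|_{v0}.$$
Both norms are then positive, and multiplying the two inequalities contradicts (8).

**b) Disclosure.** We may assume that the queries are linearly independent, since a dependent query has a known answer. We construct prefixes $v_0=\emptyset,v_1,v_2,\dots$ of $s$, and vectors $\bar w_1,\bar w_2,\dots$ with the same successive spans as the queries.

When $w_j$ is announced, subtract from it a combination of $\bar w_1,\dots,\bar w_{j-1}$ so that the result $w_j'\ne0$ satisfies
$$Q_{v_{j-1}}(\bar w_i,w_j')=0\qquad(i<j).\tag{9}$$
This is possible for any positive semidefinite form. Then disclose further letters of $s$ one by one, at least one, until the current prefix masks $w_j'$. Call this prefix $v_j$. We *abort* as soon as $D-2$ letters in total have been disclosed.

If we have not aborted, then $Q_{v_j}(w_j')>0$, since otherwise masking would force $w_j'=0$. Put $\bar w_j=w_j'/Q_{v_j}(w_j')^{1/2}$. The answer $Z(w_j)$ is a linear combination of $Z(\bar w_1),\dots,Z(\bar w_j)$, whose coefficients are determined by the queries and the disclosed letters.

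**c) The Gram matrix.** Let $G_{ij}=\Sigma_s(\bar w_i,\bar w_j)$. Masking gives $R_{v_j,s}(\bar w_j)\le\kappa^2$, so $1\le G_{jj}\le1+\kappa^2$. For $i<j$, (9) and the Cauchy–Schwarz inequality give
$$|G_{ij}|=|R_{v_{j-1},s}(\bar w_i,\bar w_j)|\le R_{v_i,s}(\bar w_i)^{1/2}G_{jj}^{1/2}\le2\kappa.$$
Thus $\|G-\mathrm{Id}\|_{\mathrm{op}}\le2m\kappa\le\frac12$, for every $s$ and every sequence of answers, up to the time of an abort.

Given $s$ and the past, $Z(\bar w_j)$ has a law $\mathcal N(\mu_j,\varsigma_j^2)$. The Gaussian regression formulas yield
$$\mu_j^2\le16m\kappa^2\sum_{i<j}Z(\bar w_i)^2,\qquad|\varsigma_j^2-1|\le8m\kappa^2\le\tfrac12.$$

Consider the *ideal* experiment in which the same construction is run, but the $Z(\bar w_j)$ are replaced by standard Gaussian variables independent of each other, of $s$ and of the seed. For $|\varsigma^2-1|\le\frac12$,
$$\mathrm{KL}\big(\mathcal N(0,1),\mathcal N(\mu,\varsigma^2)\big)\le C(\mu^2+|\varsigma^2-1|).$$
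Stop both experiments at an abort. By the chain rule, the divergence from the ideal joint law of $s$, the seed and the answers to the true one is at most $Cm^3\kappa^2$. Their total variation distance is therefore at most $C\kappa m^{3/2}$.

**d) The ideal experiment.** Here the undisclosed letters remain fair and independent of the past. By a), each disclosed letter ends the current round with probability at least $\frac12$. The expected number of disclosed letters is thus at most $2m$, and the probability of an abort is at most $2m/(D-2)$.

Without an abort, at least three letters are undisclosed, so the guess is correct with conditional probability at most $\frac18$. Together with c), this proves the proposition. $\square$

### 7.4 The term $\ln(\ell/\ln\lambda)$

Apply Lemma 5 with $\eta=4\varepsilon\lambda/c_g$. Put $\Delta_D=\lceil8\cdot2^D\log_2\lambda\rceil$, and let $D$ be the largest integer with $2^D\Delta_D\le c_2\ell$. By maximality,
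$$D\ge\tfrac12\log_2(\ell/\ln\lambda)-C,$$
where $C$ depends only on $c_2$. We prove that $m>(D-2)/8$ for small $\varepsilon$. With $m\ge1$ and Section 7.2, this gives both assertions of Theorem 2. We may assume $D\ge3$.

Take $\kappa=1/\lambda$ and $\Gamma_i=\lambda^{3\cdot2^{D-i}-2}$. Then (8) holds with equality, and $\Gamma_D=\lambda$. Place the words in increasing order on the diagonal of $\mathcal K$, at points $k(u)$ spaced by $\Delta_D(1,\dots,1)$. Let $e_u=g_{k(u)}/\|g_{k(u)}\|$.

Draw $s$ uniformly and independent standard Gaussian variables $\zeta_u$. Consider the random signal
$$f=\varepsilon\sum_{u\le s}\sqrt{V_s(u)^2-1}\;\zeta_ue_u=\sum_{u\le s}a_ug_{k(u)},\qquad a_u=\frac{\sqrt{V_s(u)^2-1}}{4\lambda}\,\zeta_u\,\alpha_{k(u)}.$$
Given $s$, the process $Z=X/\varepsilon$ is that of Proposition 1.

For small $\varepsilon$, with probability at least $0.98$, we have $0.01\le|\zeta_s|\le3$ and $\max_u|\zeta_u|\le\lambda$. Write $\alpha=\alpha_{k(s)}$. On this event,
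$$\frac\alpha{800}\le|a_s|\le\frac{3\alpha}4,\qquad\sum_{u<s}|a_u|\le\frac{\Gamma_0\,\alpha}4\sum_{j\ge1}2^{-j\Delta_D/2}\le\frac\alpha\lambda.$$
Hence $\alpha/1000\le|f(t)|\le\sum_u|a_u|\le\alpha$, and $f\in H(\beta,L)$ with $\beta=\beta(k(s))$. Moreover, for small $\varepsilon$,
$$\alpha\ge c_1(4\sqrt\lambda/c_g)^{r(\beta)}\varphi_\lambda(\beta)\ge2000A\varphi_\lambda(\beta).$$
By (5), with probability at least $0.98\cdot\frac34>0.7$,
$$|\tilde f|\in[\alpha_{k(s)}/2000,\ 2\alpha_{k(s)}].$$
Consecutive values of $\alpha_{k(s)}$ have ratio at least $\lambda^4$, so these intervals are disjoint. Thus $\tilde f$ identifies $s$ with probability greater than $0.7$.

Suppose that $m\le(D-2)/8$. Then $m=O(\ln\ell)$, while $\kappa\le1/\ell$. Proposition 1 bounds the probability of identifying $s$ by $\frac38+o(1)$, a contradiction. $\square$

## 8 Proofs of Theorem 3 and Corollary 1

### 8.1 Non-sequential queries

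For the lower bound, we combine (7) with the constrained risk idea of [12, 3]. Fix $\beta^*\in\mathcal B'$. Replace $\mathcal O'$ by a smaller ball on which $r\le r(\beta^*)-c$ for some $c>0$, and repeat Section 7.2.

Since $0\in H(\beta^*,L)$, Markov's inequality gives
$$P_0(\mathcal A_k)\le\big(\varphi_\lambda(\beta^*)/\varphi_\lambda(\beta(k))\big)^q\le\varepsilon^{3cq/4}.$$
With (6), this yields
$$\mathrm{KL}(P_k,P_0)\ge\tfrac34\ln\big(1/P_0(\mathcal A_k)\big)-\ln2\ge c'\ell.$$
For non-sequential queries, the law of the $w_j$ does not depend on $f$. Hence $\mathrm{KL}(P_k,P_0)=\mathrm{KL}(P_0,P_k)$, and (7) gives $m\gtrsim\ell^{d+1}/\lambda$.

For the upper bound, use
$$\sum_{n\le N}\ \sum_{G\in\mathcal G(n,0)}Y_G\mathbf 1_{\{|Y_G|>2t_G\}}.$$
By (1), this takes $O(\ell+\ell^{d+1}/\lambda)$ queries, which is $O(\ell^{d+1}/\lambda)$ for $\lambda\le\ell^d$. Here $t_G\le C\sqrt\lambda\,\sigma_n$, so (4) and Lemma 1 bound the error on $\Omega$ by $C\varphi$. The event $\Omega^c$ is treated as in Section 6.3.

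### 8.2 Kernel queries

In Section 7.1, choose $g$ orthogonal to all polynomials of degree at most $j_0$. Take $f_k$ and $\mathcal A_k$ from Section 7.2. Define $f_k'$ as $f_k$, with $g$ replaced by $g-g(2^n\cdot)$.

Then $\|f_k-f_k'\|\le C\varepsilon\sqrt\lambda\,2^{-n/2}$. This is at most $\varepsilon/10$ for an integer $n=\log_2\lambda+O(1)$. The laws of $X$ under $f_k$ and $f_k'$ are then within $1/20$ in total variation, and (6) gives $\mathbf P_{f_k'}(\mathcal A_k)\ge0.7$.

The function $g-g(2^n\cdot)$ has the same vanishing moments as $g$ and is supported in $\{2^{-n-1}\le|x|\le1\}$. A kernel query is therefore orthogonal to $f_k'$ unless
$$2^{-k_i-n-1}<h_i<2^{-k_i}\qquad\text{for all }i.\tag{10}$$
Until such a query is made, the procedure has the same law under $0$ and under $f_k'$. Since $P_0(\mathcal A_k)\le\frac14$, it makes one with $P_0$-probability at least $0.45$.

A given query satisfies (10) for at most $(n+1)^d$ indices $k$. Summing over $\mathcal K$ gives $m(n+1)^d\ge0.45(c_2\ell)^d$. This proves Theorem 3. $\square$

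### 8.3 Proof of Corollary 1

We have $M(\ell)\asymp\ell^{d-1}+\ln\ell$, so the lower bound follows from Theorem 2. Theorem 1 gives the upper bound except at $\beta=b$, which we handle with one more query.

Let $\check f$ be the linear statistic with weight $\prod_iK_{n_i}(x_i-t_i)$, where $n_i=\lceil r(b)\log_2(1/\varepsilon)/b_i\rceil$. On $H(b,L)$, its bias is $O(\sum_i2^{-n_ib_i})$ and its standard deviation is $O(\varepsilon2^{\sum_in_i/2})$. Both are $O(\varepsilon^{r(b)})$.

Construct $\hat f_\ell$ for the loss exponent $2q$. Output $\check f$ if $|\hat f_\ell-\check f|\le\ell\varphi_\ell(b)$, and $\hat f_\ell$ otherwise.

For $\beta\ne b$, this changes $\hat f_\ell$ by at most $\ell\varphi_\ell(b)=o(\varphi_\ell(\beta))$. On $H(b,L)$, Markov's inequality shows that $\hat f_\ell$ is chosen with probability $O(\ell^{-2q})$. By the Cauchy–Schwarz inequality, this event contributes $O(\varphi_\ell(b)/\ell)=O(\varepsilon^{r(b)})$ to the risk. $\square$

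## A Proof of Lemma 1

For $j\ge1$, the function $\psi_j$ is orthogonal to the polynomials of degree at most $b^*$. It is supported in $[0,\delta2^{1-j}]$, and its $\mathbf L^1$ norm is at most $2\int|K|$. Taylor's formula in direction $i$ gives $|\theta_k|\le C2^{-\beta_ik_i}$ when $k_i\ge1$. When $k_i=0$, the same bound follows from $\|f\|_\infty\le L$. Thus
$$|\theta_k|\le C2^{-\max_i\beta_ik_i}.$$
In particular, $\sum_k\theta_k$ converges absolutely. Its partial sum over $\{0,\dots,j\}^d$ is $\int f(x)\prod_iK_j(x_i-t_i)\,dx$, which tends to $f(t)$ because $f$ is continuous.

For $|k|=n$, put $e(k)=\max_i\beta_i(k_i-\bar\beta n/\beta_i)$. The numbers $k_i-\bar\beta n/\beta_i$ sum to zero. Hence $e(k)\ge0$, and $e(k)\le j$ forces all of them into $[-dj/a,dj/a]$. So at most $C(1+j)^d$ indices of level $n$ have $e(k)\le j$. For fixed $p\in(0,1]$, this gives
$$\sum_{|k|=n}|\theta_k|^p\le C2^{-p\bar\beta n}\sum_{|k|=n}2^{-pe(k)}\le C_p\,\varphi^p2^{p\bar\beta(\nu-n)}.\tag{11}$$

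Part (a) follows from (11) with $p=1$, from (2), and from $\bar\beta\ge a/d$.

For (b), the levels above $\nu$ are covered by (a). For $n\le\nu$, take $p=1/(8b^*+2)$, so that $(1-p)/4-p\bar\beta\ge1/8$. Then
$$\sum_{|k|=n}\min(|\theta_k|,t_n)\le t_n^{1-p}\sum_{|k|=n}|\theta_k|^p\le C\Lambda\varphi\,2^{-(\nu-n)/8}.$$
Summing over $n\le\nu$ completes the proof. $\square$

## B Proof of Lemma 2

Given $z$ and the past, the $2q$ answers of a test are independent with law $\mathcal N(0,\|z_B\|^2)$. Each exceeds $\tau$ in absolute value with probability at most $2\exp(-\tau^2/(2\|z_B\|^2))$. Each lies in $[-\tau,\tau]$ with probability at most $\tau/\|z_B\|\le\tau/|z_k|$. This proves (a).

For (b), Markov's inequality and $\tau\ge1$ give
$$\mathbf P(\mathcal A)\le(2\tau/|x_k|)^{2q}+\mathbf P(|\xi_k|>|x_k|/2)\le C(\tau/|x_k|)^{2q}.$$
Since $\theta_k=\sigma_{|k|}x_k$ and $\mathbf P(\mathcal A)\le1$, the claim follows. $\square$

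## C Proof of Lemma 3

If $k\in\mathcal Z$ and $|k|>\hat n$, then some set containing $k$ was tested negative. There are $I\le\ell$ tests, so Lemma 2(a) gives the second assertion.

For the first, put
$$n'=\begin{cases}\nu+4\log_2\ell+C'&\text{if }\lambda\ge\ell^{2d+6},\\ \nu-(d-1)\log_2\ell&\text{otherwise,}\end{cases}$$
where $C'$ is a large constant. In both cases $n'>0$. By Lemma 1(a) and the choice of $\gamma$,
$$\sum_{|k|\ge n'}|x_k|\le\frac{\tau^*}{2\ell}.$$
By (2), $\Pi\sigma_{n'+\Delta}^2$ is at most $C\varphi^2\ell^{d+3}/\sqrt\lambda$ in the first case and $C\varphi^2/\lambda$ in the second. So in both cases
$$\sqrt\Pi\,\sigma_{n'+\Delta}\le C\varphi.\tag{12}$$

By Gaussian concentration, with probability at least $1-e^{-\ell^2/2}$,
$$\|\xi_{\mathcal Z}\|\le\sqrt{\#\mathcal Z}+\ell\le\frac{\tau^*}{2\ell}.$$
On this event, every set tested with $n\ge n'$ has $\|z_B\|\le\tau^*/\ell$. By Lemma 2(a), each such test is positive with probability at most $4qe^{-\ell^2/2}$. If none is positive, then $n_-<n'$ at the end, and $\hat n\le n'+\Delta$. Therefore
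$$\mathbf P(\hat n>n'+\Delta)\le C\ell e^{-\ell^2/2}.$$

The noise of level $n$, namely $\sum_{|k|=n}(y_k-\theta_k)$, has $\mathbf L^{2q}$ norm at most $C\sqrt\Pi\,\sigma_n$. Summing over levels and using (12), we get
$$\Big\|\sum_{|k|\le\hat n}(y_k-\theta_k)\Big\|_q\le C\sqrt\Pi\,\sigma_{n'+\Delta}+C\sqrt\Pi\,\sigma_N\big(\ell e^{-\ell^2/2}\big)^{1/(2q)}\le C\varphi.\qquad\square$$

## D Proof of Lemma 4

The stack stays ordered by levels, and the highest level of its top block never increases.

**Step 1: missing a coefficient.** Let $k\in\mathcal Z$ and $\pi=(C_1\sqrt\lambda/|z_k|)^{2q}$. We show that $\mathbf P(|k|>J\mid z)\le9\pi$, and may assume $\pi\le\frac12$.

If $|k|>J$, no block left on the stack contains $k$. This can happen in two ways.

- A block of positive height containing $k$ was tested negative. There is one such block per height, and it is tested at most once. By Lemma 2(a), this has probability at most $\pi\sum_h\omega_h\le7\pi$.
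- All copies of the cell containing $k$ were discarded. Their number starts at $1$. At each test of this cell it decreases by one with probability at most $\pi$, and otherwise increases by one. By the gambler's ruin formula, it ever reaches $0$ with probability at most $\pi/(1-\pi)\le2\pi$.

**Step 2: overshooting.** By Lemma 1(a), there is an integer $\nu'\in[\nu,\nu+C]$ such that
$$\sum_{|k|\ge\nu'+h}|x_k|\le\sqrt\lambda\,2^{-h/2}\qquad\text{for all }h\ge0.$$
Call a block of height $h$ *high* if its highest level is at least $\nu'$, and *calm* if its lowest level is at least $\nu'+h$. A calm block has $\|x_B\|\le\omega_h\sqrt\lambda$.

Every block of height $h$ satisfies
$$\#B\le\lambda2^{h-\bar h}\le\lambda\omega_h^2,\qquad\lambda\omega_h^2\ge\lambda2^{-\bar h/2}\ge\sqrt\ell.$$
By Gaussian concentration, outside an event of probability $O(\ell^de^{-\sqrt\ell/2})$, all blocks have $\|\xi_B\|\le2\omega_h\sqrt\lambda$. Fix $z$ outside this event. By Lemma 2(a), each test of a calm block is then positive with conditional probability at most $4qe^{-C_1^2/18}=\frac18$.

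A high block that is not calm has $h\ge1$, and its lowest level is a multiple of $2^h$ in $(\nu'-2^h,\nu'+h)$. There are at most two such blocks per height, hence at most $2\bar h$ in all. Each is tested at most once.

Suppose that $J\ge\nu'$. Then all $T$ tests were made, and all on high blocks. At least $T-2\bar h$ of them were on calm blocks. Let $T_+$ be the number of positive tests of calm blocks. Each tested block is a root or was put on the stack by a positive test. Therefore
$$T-2\bar h\le\rho+4\bar h+2T_+,$$
and the choice of $T$ gives $T_+\ge T/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-T/32}\le\ell^{-2q(\gamma+d)}$. Adding the probability of the exceptional event proves the lemma. $\square$

## E Proof of Lemma 5

We have $\|\partial_i^jg_k\|_\infty\le C2^{jk_i}$. An increment of $\partial_i^{j_i}g_k$ over a step $y$ in direction $i$ is thus at most
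$$C2^{j_ik_i}\min(1,2^{k_i}|y|)\le C2^{\beta_ik_i}|y|^{\beta_i-j_i}.$$
So there is $c_0\in(0,1]$ such that
$$2c_0\,2^{-\max_i\beta_ik_i}g_k\in H(\beta,L)\tag{13}$$
for all $\beta\in\mathcal O'$ and all $k$ for which $g_k$ is supported in $[0,1]^d$.

The map $F(\beta)=(r(\beta)/\beta_i)_i$ is a homeomorphism from $(0,\infty)^d$ onto $\{x\in(0,\infty)^d:\sum_ix_i<2\}$. Its inverse is given by $\beta_i=(1-\frac12\sum_jx_j)/x_i$. Hence $F(\mathcal O')$ contains a closed cube $\mathcal Q$ with nonempty interior.

Put $n_\eta=\log_2(c_0/\eta)$, which is at least $\ell/3$ for small $\varepsilon$. The set $n_\eta\mathcal Q\cap\mathbf N^d$ contains a cube $\mathcal K$ with at least $c_2\ell$ points per side. All coordinates of its points tend to infinity, so (13) applies to them.

For $k\in\mathcal K$, let $\beta=F^{-1}(k/n_\eta)$ and $r=r(\beta)$. Then $\beta_ik_i=rn_\eta$ for all $i$, and $|k|=2(1-r)n_\eta$. It follows that
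$$\alpha_k=c_0^{1-r}\eta^r=c_0\,2^{-\max_i\beta_ik_i}.$$
Since $\mathcal B'$ is dense in $\mathcal O'$, we can choose $\beta(k)\in\mathcal B'$ so close to $\beta$ that
$$\tfrac12c_0\,\eta^{r(\beta(k))}\le\alpha_k\le2c_0\,2^{-\max_i\beta_i(k)k_i}.$$
The first inequality is the first assertion, with $c_1=c_0/2$. By the second inequality and (13), $\alpha_kg_l\in H(\beta(k),L)$ for every $l\in\mathcal K$ with $l\le k$. The second assertion follows because this class is convex and symmetric. $\square$
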